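# Taper and Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Compress and Control (CNC) chooses actions by predicting the reward that its own policy will collect over the next $m$ steps. This paper asks how much long-run reward such an agent can lose once its predictions are exact. We let the length of the window be random, which covers every summable non-increasing discount function, and characterize the worst-case loss over MDPs of diameter $D$ by a functional of the window's renewal sequence. The characterization is always tight up to absolute constants, and is asymptotically exact when the loss is small. For log-concave windows the loss has order $\min\{1,\,D\cdot\text{mean}/\text{variance}\}$, so the effective horizon is the variance-to-mean ratio of the window. A fixed window can lose a constant however long it is, and random jitter removes this loss only when it is much larger than $\sqrt m$. Among windows of length at most $m$, the uniformly random one is optimal up to a constant factor, and its guarantee does not require learning to converge.

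## 1 Introduction

The CNC method of Veness et al. (2015) turns a density model into an estimate of the $m$-step return. It keeps one model for each possible return, which makes a short undiscounted window attractive. Its authors prove consistency for a fixed policy, and then obtain good Atari controllers by acting $\epsilon$-greedily with $m=80$.

Such a controller does not solve a finite horizon problem, because the end of its window moves forward at every step. If it settles, it settles on a policy that is greedy for its own windowed values. We ask how good this policy is, and how the answer depends on the window.

Earlier work falls into two groups. The first relates *geometric* discounting to average reward. Classical bounds involve a mixing time (Baxter and Bartlett 2001). Wang, Wang and Yang (2022) show that a discounted-optimal policy loses only $O((1-\gamma)H)$, where the bias span $H$ is at most the diameter. This argument uses the discounted Bellman equation, which other windows lack. Truncated discounting can be treated as a perturbation, as in the analysis of a relative of CNC by Kim and Lee (2026), at a cost of order $\gamma^m/(1-\gamma)$.

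The second group studies *time-inconsistent* preferences, following Strotz (1955). In its language, our policies are the stationary equilibria of a sophisticated agent. Bayraktar et al. (2023) prove that such equilibria exist under general discounting. Lattimore and Hutter (2011) show that a constant horizon can cause endless procrastination, and bound the damage for nearly consistent discounts. Nidadala and Guthi (2026) give further examples where truncation misleads. Kleinberg, Oren and Raghavan (2016) obtain worst-case ratios for present bias on acyclic graphs. We know of no result in either group that determines the long-run loss for a general window.

Our main contribution is to determine this loss for every window, with no mixing assumption and no dependence on the number of states. The key idea is to lay independent windows end to end. Greediness limits how much the value can vary between states, and the renewal sequence of the window converts this limit into a bound on the loss. The argument can be reversed to build a matching MDP.

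## 2 Background

We first fix notation for average reward, and then describe windowed returns and the facts we need from renewal theory.

### 2.1 Markov Decision Processes

All MDPs have finite state and action spaces $\mathcal S,\mathcal A$. Action $A_t$ is taken in state $S_{t-1}$ and produces $S_t$ and a reward $R_t\in[0,1]$. We write $r(s,a)$ for the mean reward and $P_a$ for the transition matrix of action $a$. A stationary policy $\pi$ has reward vector $r_\pi$, transition matrix $P_\pi$, and *gain* $g^\pi=P_\pi^\infty r_\pi$, where $P^\infty_\pi$ is the Cesàro limit of $P_\pi^n$.

The *diameter* is the maximum, over pairs $s\ne s'$, of the least expected time in which a policy can reach $s'$ from $s$ (Jaksch, Ortner and Auer 2010). When it is finite, the optimal gain $g^*$ is constant and there is a function $h$ with
$$g^*+h(s)=\max_a\{r(s,a)+P_ah(s)\}\tag{1}$$
(Puterman 1994). Its span $H=\operatorname{sp}(h)=\max h-\min h$ is at most the diameter (Bartlett and Tewari 2009). The *loss* of $\pi$ is $g^*-\min_s g^\pi(s)$.

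### 2.2 Windowed Returns

A *window* is a random integer $T\ge1$ with finite mean $\tau$, drawn independently of the trajectory. Write $f_k=\mathbb P(T=k)$, $w_k=\mathbb P(T>k)$ and $\sigma^2=\operatorname{Var}T$. Define
$$Q^\pi(s,a)=\mathbb E\Big[\sum_{i=1}^{T}R_i\;\Big|\;S_0=s,A_1=a\Big]=\mathbb E\Big[\sum_{k\ge0}w_kR_{k+1}\;\Big|\;S_0=s,A_1=a\Big],$$
and $V^\pi(s)=\sum_a\pi(a|s)Q^\pi(s,a)$.

Every summable non-increasing discount sequence with $w_0=1$ arises in this way. CNC uses the *fixed* window $T=m$. It can use any window $T\le m$ by drawing $T$ afresh for each stored return. With binary rewards the return space is still $\{0,\dots,m\}$, so no further models are needed.

### 2.3 Renewal Sequences

Let $t_j$ be the sum of the first $j$ of a sequence of independent copies of $T$. The *renewal sequence* is $u_n=\mathbb P(t_j=n\text{ for some }j\ge1)$, so that $u_0=0$. Thus $u=\sum_{j\ge1}f^{*j}=f+f*u$. With $F(z)=\mathbb Ez^T$,
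$$\sum_n u_nz^n=\frac{F(z)}{1-F(z)},\qquad \sum_kw_kz^k=\frac{1-F(z)}{1-z}.\tag{2}$$
If the support of $T$ has greatest common divisor $d$, then $u_{nd}\to d/\tau$ (Erdős, Feller and Pollard 1949). We call $T$ *aperiodic* if $d=1$.

A window is *log-concave* if its support is an interval and $f_k^2\ge f_{k-1}f_{k+1}$. Such laws are unimodal, are closed under convolution, and satisfy $\max_kf_k\le1/\sigma$ (Bobkov, Marsiglietti and Melbourne 2022, Theorem 1.1 and Corollary 4.3).

## 3 Windows and Control

We now define the worst-case loss of a window and characterize it. Proofs are in the appendix.

### 3.1 Overview

**Definition 1.** A stationary policy $\pi$ is *$\eta$-self-greedy* if $V^\pi(s)\ge Q^\pi(s,a)-\eta$ for all $s,a$, and *self-greedy* if this holds with $\eta=0$. For $D\ge1$, let $L_D(T)$ be the supremum of the loss over all self-greedy policies in all MDPs of diameter at most $D$.

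Since $Q^\pi$ is continuous in $\pi$, a possibly randomized self-greedy policy exists by Kakutani's theorem. A policy that is greedy for an estimate uniformly within $\eta/2$ of its own $Q^\pi$ is $\eta$-self-greedy.

One might expect a fixed window to lose $O(D/m)$. The following example shows what goes wrong. Let $m\ge3$, take the integers modulo $m-1$ as states, and allow two actions, $s\mapsto s+1$ and $s\mapsto2s$. By binary expansion the diameter is at most $2\lceil\log_2m\rceil$. The two actions pay $1$ and $1-\xi$ at state $0$, and $\xi$ and $0$ elsewhere, where $\xi>0$ is small.

Under the policy that always increments, the last $m-1$ steps of the window make exactly one lap, wherever they begin. Hence $Q^\pi(s,a)=r(s,a)+\text{const}$, and the agent is exactly as myopic as if $m$ were $1$. The policy is self-greedy and earns about $1/(m-1)$, whereas doubling forever at $0$ earns about $1$.

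### 3.2 Transformation

Our aim is to replace the supremum over MDPs by a supremum over real sequences. Fix $\pi$, write $P=P_\pi$ and $V=V^\pi$, and let
$$\phi=\sum_{k\ge1}f_kP^{k-1}r_\pi,\qquad U=V-\phi=\sum_{k\ge1}w_kP^{k-1}r_\pi .$$
Thus $\phi(s)\in[0,1]$ is the expected last reward in the window, and $U(s)$ is the expected sum of the others. Directly from the definitions,
$$Q^\pi(s,a)=r(s,a)+P_aU(s),\qquad P^\infty\phi=g^\pi,\qquad P^\infty V=\tau g^\pi.\tag{3}$$

**Lemma 1.** *Let $\pi$ be $\eta$-self-greedy in an MDP of diameter at most $D$. Then (i) $\phi(s)\ge g^*-\eta$ at any state minimizing $U-h$, and (ii) $\operatorname{sp}(V)\le(\max\phi+\eta)D$.*

So from some state the policy is earning at the optimal rate when the window closes. The second lemma describes how this rate can decay afterwards.

**Lemma 2.** *Let $T$ be aperiodic, fix $s$, and put $x_n=P^nV(s)$. Then $x_{n-1}-x_n=P^{n-1}r_\pi(s)-P^n\phi(s)$, and as $N\to\infty$,*
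$$\phi(s)=\sum_{n=1}^Nu_n(x_{n-1}-x_n)+\frac{x_N}{\tau}+o(1).$$

The differences $x_{n-1}-x_n$ are bounded because rewards are, and their sums over intervals are bounded by Lemma 1. This suggests the next definition.

**Definition 2.** A finitely supported real sequence $(y_n)_{n\ge1}$ is *admissible* if, for some $\theta\in[0,1]$,
$$-\theta\le y_n\le1-\theta\ \text{ for all }n,\qquad\Big|\sum_{n\in I}y_n\Big|\le\theta D\ \text{ for all intervals }I.$$
Let $K_D(T)\in(0,\infty]$ be the supremum of $\sum_nu_ny_n$ over admissible $y$.

### 3.3 Analysis

Our main result says that these constraints capture the worst case. We read $K/(1+8K)$ as $1/8$ when $K=\infty$.

**Theorem 1.** *For every window $T$ and every $D\ge1$, with $K=K_D(T)$,*
$$\frac{K}{1+8K}\;\le\;L_D(T)\;\le\;K(1+4K).$$
*Furthermore:*

1. *In an MDP of diameter at most $D$, every $\eta$-self-greedy policy has loss at most $2K+2\eta$.*
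2. *$K\ge D/\tau$ and $L_D(T)\le D\kappa$, where $\kappa=\sum_{n\ge1}(u_n-u_{n-1})^+$.*
3. *The lower bound holds even for deterministic, strictly greedy policies whose chains are irreducible and aperiodic.*

In particular $1/L_D$ and $1/K_D$ differ by at most $8$. Part 1 shows that errors in the density model are not multiplied by the horizon. Part 3 shows that the ergodicity condition in the consistency theorem for CNC gives no protection.

For log-concave windows, two moments determine the answer. We read $\tau/\sigma^2$ as $\infty$ when $\sigma=0$.

**Theorem 2.** *Every window with finite variance satisfies*
$$L_D(T)\ge\frac1{48}\min\Big\{1,\frac{D\tau}{\sigma^2}\Big\}.$$
*Every log-concave window satisfies $L_D(T)\le18\,D\tau/\sigma^2$.*

The role of the horizon is therefore played by $\sigma^2/\tau$. For geometric discounting, $\sigma^2/\tau=\gamma/(1-\gamma)$ and $\tau=1/(1-\gamma)$, so the two cannot be told apart in the standard setting.

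### 3.4 Online Control

Both sides of Theorem 1 apply to the learning agent. With frequency estimators, the CNC estimate $\hat Q(s,a)$ is the mean of the stored returns that followed $(s,a)$. We call this agent *tabular CNC*. For a window $T\le m$, it waits for the $m$ rewards that begin with each action, draws $T$, and stores the sum of the first $T$.

**Theorem 3.** *Let $T\le m$, $K=K_D(T)$ and $\epsilon\in(0,1]$. Run tabular CNC with a finite initial phase of uniformly random actions, followed by $\epsilon$-greedy actions.*

1. *In any MDP of diameter at most $D$, almost surely on the event that the agent's policy converges, the limit has loss at most $2K+12\epsilon D$.*
2. *For every $\ell<K/(1+8K)$ and $\delta>0$ there is an MDP of diameter at most $D$ with the following property. If the initial phase is long enough, then with probability at least $1-\delta$ the agent's average reward has limit superior at most $g^*-\ell$.*

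## 4 Particular Windows

The table collects the consequences for four families. Each entry is correct up to absolute constants. The last row is Theorem 5 below, and the others follow from Theorem 2.

| Window | Order of $L_D$ |
|---|---|
| Fixed, $T=m$ | $1$ |
| Uniform on $\{m-j+1,\dots,m\}$ | $\min\{1,Dm/j^2\}$ |
| Uniform on $\{1,\dots,m\}$ | $\min\{1,D/m\}$ |
| Discount $\gamma$, cut off after $m$ rewards | $\min\{1,\gamma^m+D(1-\gamma)\}$ |

### 4.1 Fixed Windows

The example of Section 3.1 is periodic, but the usual remedy for periodicity does not remove the problem. Replace each $P_a$ by $(I+P_a)/2$, which preserves gains and doubles the diameter. Compare the fixed window $m$ in this lazy MDP with the window $T=1+\mathrm{Binomial}(m-1,\frac12)$ in the original. For this $T$,
$$\sum_{k=0}^{m-2}\Big(\frac{1+z}2\Big)^k=2\sum_{k\ge0}w_{k+1}z^k,$$
so by (3) the lazy action values are $Q^\pi(s,a)+U(s)$. The self-greedy policies therefore coincide. Since $\sigma^2<\tau$, Theorem 2 shows that every fixed window has worst-case loss at least $1/48$ over lazy MDPs of diameter at most $2$.

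Nor can the problem always be avoided by a good initialization.

**Theorem 4.** *For every fixed window $m$ and $\xi\in(0,\frac13)$ there is a deterministic MDP of diameter $1$ with the following property. Let $\pi_{i+1}$ be greedy for $Q^{\pi_i}$, with ties broken by a fixed order on actions. Then, from every stationary $\pi_0$, all $\pi_i$ with $i\ge m+2$ equal the same policy, whose loss is $\frac13-\xi$.*

### 4.2 Discounted Windows

**Theorem 5.** *Let $\gamma\in(0,1)$, let $w_k=\gamma^k$ for $k<m$ and $w_k=0$ otherwise, and put $q=\gamma^m$. Then*
$$\max\Big\{\frac q2,\frac{D(1-\gamma)}{1-q}\Big\}\le K_D(T)\le\frac{\max\{q,\,D(1-\gamma)\}}{1-q}.$$

Truncation thus costs order $\gamma^m$, a factor $1-\gamma$ less than the perturbation bound. For small $\varepsilon$, a loss of $\varepsilon$ requires a window of length $\Theta((D/\varepsilon)\log(1/\varepsilon))$ with the best choice of $\gamma$.

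Theorem 1 also covers positive log-convex discounts, such as the hyperbolic family $w_k=(1+\alpha k)^{-\beta}$ with $\alpha>0$ and $\beta>1$. For these, every non-constant coefficient of $1/\sum_kw_kz^k$ is non-positive (Kaluza 1928). By (2) the coefficient of $z^n$ is $u_n-u_{n-1}$ for $n\ge2$. Hence $\kappa=u_1$ and $L_D\le D(1-w_1)$.

### 4.3 The Linear Taper

By Theorem 1, every window $T\le m$ has $L_D\ge D/(m+8D)$. The uniform window, whose weights $w_k=1-k/m$ taper linearly, matches this within a factor tending to $4$ as $m/D\to\infty$. Its guarantee also holds with $H$ in place of $D$, and for sequences of policies that are greedy only on average.

**Theorem 6.** *Let $T$ be uniform on $\{1,\dots,m\}$ with $m\ge2$, suppose (1) holds with $\operatorname{sp}(h)=H$, and let $\eta\ge0$. Every $\eta$-self-greedy policy has loss at most*
$$\frac{4H}{m-1}+2\eta.\tag{4}$$
*More generally, let the stationary policies $\pi_1,\dots,\pi_n$ satisfy*
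$$\frac1n\sum_{i=1}^n\big(Q^{\pi_i}(s,a)-V^{\pi_i}(s)\big)\le\eta\quad\text{for all }s,a.\tag{5}$$
*Consider the agent that repeatedly draws $T$ and a uniform index $i$, and follows $\pi_i$ for $T-1$ steps. Almost surely, the limit inferior of its average reward is at least $g^*$ minus (4).*

Condition (5) can be met by running a no-regret learner in each state, an idea due to Even-Dar, Kakade and Mansour (2009). Suppose that round $i$ uses exploring starts to obtain one return $Z_i(s,a)$ under $\pi_i$ for every pair. Take
$$\pi_i(a|s)\propto\exp\Big(\beta\sum_{j<i}Z_j(s,a)\Big),\qquad\beta=\frac1m\sqrt{\frac{8\ln|\mathcal A|}{n}},$$
which is a softmax of the tabular CNC estimate.

At each state the regret on the sampled returns is at most $m\sqrt{(n/2)\ln|\mathcal A|}$ (Cesa-Bianchi and Lugosi 2006, Theorem 2.2). Each term $Z_i(s,a)-\sum_b\pi_i(b|s)Z_i(s,b)$ lies in $[-m,m]$ and has conditional mean $Q^{\pi_i}(s,a)-V^{\pi_i}(s)$. Azuma's inequality and a union bound then give (5), with probability at least $1-\delta$, for
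$$\eta=3m\sqrt{\ln(|\mathcal S||\mathcal A|/\delta)/n}.$$
This passage from equilibria to no-regret play is in the spirit of Roughgarden (2015).

## 5 Discussion and Limitations

The diameter cannot be replaced by $H$ in Theorems 1 and 2. Suppose that $1\le k<T\le m$ always, and take states $0,\dots,N$ with $N=k+m$. One action moves from $n$ to $\min\{n+1,N\}$. It pays $0$ if $n<k$, pays $1$ if $k\le n<N$, and pays $1-k/\tau$ at $N$. A second action pays $1$ and moves to $0$, so that $g^*=1$ and $H=0$.

Under the policy that always takes the first action, the second has value $\tau-k$. The first has value at least $\tau-k$, since no window meets both a state below $k$ and the state $N$. This policy is therefore self-greedy, and it loses $k/\tau$.

Our results have three limitations. First, $L_D$ concerns the worst self-greedy policy, and we do not determine how bad the best one can be. Second, the general lower bound uses action spaces that grow with the window. With two actions we have shown failure only for fixed windows, at logarithmic diameter. Third, we do not prove that $\epsilon$-greedy CNC converges. Monte Carlo control is delicate even with ordinary returns (Oliviers and Vinnicombe 2026), and Theorem 6 avoids the issue by returning a mixture of policies.

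## 6 Closing Remarks

For an agent that is greedy for its own returns, a long window is not enough: the end of the window must also be uncertain. The renewal sequence measures how much uncertainty there is. For CNC the repair is small, since a uniformly random window needs the same delay and, for binary rewards, the same return space as a fixed one.

Our bounds are worst-case, so it remains to be seen whether tapering helps on domains such as Atari. It would also be interesting to find the window of length at most $m$ that exactly minimizes $K_D$.

## Appendix

### Proof of Lemma 1

(i) Let $s$ minimize $U-h$, and let $a$ attain the maximum in (1) at $s$. By (3),
$$\phi(s)+U(s)+\eta\ge r(s,a)+P_aU(s)=g^*+h(s)+P_a(U-h)(s)\ge g^*+U(s).$$

(ii) We adapt the diameter argument of Jaksch, Ortner and Auer (2010). Put $c=\max\phi+\eta$. For all $s,a$,
$$V(s)\ge r(s,a)+P_a(V-\phi)(s)-\eta\ge P_aV(s)-c.$$
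So $V(S_t)-ct$ is a supermartingale with bounded increments under every policy. Follow a policy that reaches $s'$ from $s$ in expected time at most $D$. Optional stopping gives $V(s)\ge V(s')-cD$. ∎

### Proof of Lemma 2

Put $\rho_n=P^{n-1}r_\pi(s)$. Then $x_n=\sum_{k\ge1}w_{k-1}\rho_{n+k}$ and $P^n\phi(s)=\mathbb E\rho_{n+T}$. Subtracting consecutive terms gives $x_{n-1}-x_n=\rho_n-\mathbb E\rho_{n+T}$, which is the first claim.

Let $J$ be the first index with $t_J>N$. Taking expectations in
$$\rho_{t_1}=\sum_{j\ge1}\mathbf 1[t_j\le N]\,(\rho_{t_j}-\rho_{t_{j+1}})+\rho_{t_J}$$
gives $\phi(s)=\sum_{n\le N}u_n(x_{n-1}-x_n)+\mathbb E\rho_{t_J}$. For each $k\ge1$, the renewal theorem and dominated convergence give
$$\mathbb P(t_J=N+k)=f_{N+k}+\sum_{n=1}^Nu_nf_{N+k-n}\longrightarrow\frac{w_{k-1}}\tau .$$
The limits sum to one, so the convergence holds in total variation. Since $0\le\rho_n\le1$, we obtain $\mathbb E\rho_{t_J}=x_N/\tau+o(1)$. ∎

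### Proof of Theorem 1

**Preliminaries.** We use three facts.

(a) Suppose $y$ is finitely supported, $|y_n|\le1$, and all interval sums have absolute value at most $D$. Then $\pm y/2$ are admissible with $\theta=\frac12$, so $|\sum_nu_ny_n|\le2K$.

(b) If $T$ has period $d>1$, then $K=\infty$. To see this, put $y_{nd}=\frac12$ and $y_{nd+1}=-\frac12$ for $1\le n\le N$, and let $N\to\infty$.

(c) $K\ge D/\tau$. By (b) we may assume $u_n\to1/\tau$. For $\theta<1$, take $0\le y_n\le1-\theta$ with total $\theta D$ and move its support to infinity. This gives $K\ge\theta D/\tau$. Now let $\theta\to1$.

**Upper bounds.** If $T$ is periodic then $K=\kappa=\infty$, so assume it is aperiodic. Let $\pi$ be $\eta$-self-greedy, and write $\phi_+=\max\phi$, $\phi_-=\min\phi$ and $v=\min V$. If $\phi_-=1$ then $g^\pi=1$ by (3), so assume $\phi_-<1$. Lemma 1(i) and (3) give
$$\text{loss}\le\eta+\phi_+-v/\tau.\tag{6}$$

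Fix $s$ and $N$. Keep $x_0,\dots,x_N$ from Lemma 2. Replace the later terms by a sequence that descends from $x_N$ to $v$ in finitely many steps of size at most $1-\phi_-$, and then stays at $v$. Call the result $x^N$, and put $y^N_n=x^N_{n-1}-x^N_n$.

The terms $y_n^N$ with $n>N$ are non-negative and sum to $x_N-v$. Since $u_n\to1/\tau$, Lemma 2 becomes
$$\phi(s)-v/\tau=\lim_{N\to\infty}\sum_nu_ny^N_n.\tag{7}$$
Every $x^N_n$ lies in $[v,\max V]$, so the two lemmas also give
$$-\phi_+\le y^N_n\le1-\phi_-,\qquad\Big|\sum_{n\in I}y^N_n\Big|\le(\phi_++\eta)D.$$

Applying (a) to $y^N/(1+\eta)$ yields $|\phi(s)-v/\tau|\le2(1+\eta)K$ for every $s$. By (6) the loss is at most $\eta+2(1+\eta)K$. This proves part 1 when $2K\le1$, and part 1 is trivial otherwise.

Now let $\eta=0$. We have just shown that $\phi_+-\phi_-\le4K$. The sequence $y^N/(1+\phi_+-\phi_-)$ is admissible with $\theta=\phi_+/(1+\phi_+-\phi_-)$. Hence (6) and (7) bound the loss by $(1+4K)K$. Summation by parts gives
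$$\sum_nu_ny^N_n=\sum_{n\ge1}(u_n-u_{n-1})(x^N_{n-1}-v)\le D\kappa,$$
which together with (c) proves part 2.

**Lower bound.** Let $y$ be admissible with parameter $\theta$ and supported in $\{1,\dots,N\}$. For $n\ge0$ put
$$\psi_n=\sum_{k\ge1}u_ky_{n+k},\qquad b=\max_{n\ge0}|\psi_n|.$$
The identity $u=f+f*u$ says that $\psi_n=\mathbb E[y_{n+T}+\psi_{n+T}]$. Choose $0<\lambda<1/(1+4b)$ and set
$$c=1-\lambda(1-\theta+b),\qquad\rho_n=c+\lambda(y_n+\psi_n)\quad(n\ge1).$$
Then $0<1-\lambda(1+2b)\le\rho_n\le1$, and $\rho_n=c$ for $n>N$.

Take states $0,\dots,N$. The action *go* moves from $n$ to $\min\{n+1,N\}$ and pays $\rho_{n+1}$. Let $\pi$ always choose *go*. Then $g^\pi=c$, and
$$\phi(n)=\mathbb E\rho_{n+T}=c+\lambda\psi_n,\qquad V(n-1)-V(n)=\rho_n-\phi(n)=\lambda y_n.$$
Consequently $\operatorname{sp}(U)\le\lambda(\theta D+2b)$. We add two kinds of action, which do not alter $\phi$, $U$ or $V$.

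- The action *wait* stays at $n$ and pays $\phi(n)-\xi$, where $0<\xi<\min\phi$. By (3) its value is $V(n)-\xi$.
- For each state $j$, the action *jump to $j$* pays $0$. It moves to $j$ with probability $1/D$ and otherwise stays put. Its value minus $V(n)$ is
$$-\phi(n)+\frac{U(j)-U(n)}D\le-c+\lambda b+\lambda(\theta+2b)=-1+\lambda(1+4b)<0.$$

The diameter is at most $D$, the policy $\pi$ is strictly greedy, and waiting at $0$ shows that $g^*\ge c+\lambda\psi_0-\xi$. Letting $\xi\to0$ and $\lambda\to1/(1+4b)$ gives
$$L_D(T)\ge\frac{\psi_0}{1+4b}.$$

If $K<\infty$, then (a) applied to shifts of $y$ gives $b\le2K$, and $\psi_0$ can be taken arbitrarily close to $K$. If $K=\infty$, then $b$ can be made arbitrarily large. Shifting $y$ to an index that attains $b$ and multiplying by $\pm\frac12$ gives admissible sequences with $\psi_0=b\to\infty$. Hence $L_D(T)\ge\frac14$ in this case.

For part 3, let *go* move to a uniformly random state with a small probability. The chain of $\pi$ becomes irreducible and aperiodic, while the bounds on the diameter and on $g^*$ are unaffected. The strict inequalities persist by continuity of $Q^\pi$. The gain tends to $c$ as the probability tends to zero, because the unperturbed chain has a unique stationary distribution. ∎

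### Proof of Theorem 2

**Lower bound.** Put $x=D\tau/\sigma^2$. It suffices to show that $K\ge\min\{1,x\}/40$, because Theorem 1 then gives $L_D\ge\min\{1,x\}/48$. If $\tau<2$ or $\sigma^2>\tau^2/40$, this follows from $K\ge D/\tau$. Assume that neither holds.

For complex $z,\zeta$ with $|z|<1$ and $|\zeta|=1$, let
$$y_n=\alpha\operatorname{Re}(\zeta z^n),\qquad\alpha=\min\{\tfrac12,\tfrac14D|1-z|\}.$$
Interval sums have absolute value at most $2\alpha/|1-z|\le D/2$, so every truncation of $y$ is admissible with $\theta=\frac12$. Using (2) and optimizing over $\zeta$ gives
$$K\ge\alpha\,\frac{|F(z)|}{|1-F(z)|}.$$

Let $z\to e^{i\omega}$, where $\omega=2\pi/\tau$. Since $e^{i\omega\tau}=1$,
$$|1-F(e^{i\omega})|=\big|\mathbb E[e^{i\omega(T-\tau)}-1-i\omega(T-\tau)]\big|\le\frac{\omega^2\sigma^2}2\le\frac{20\sigma^2}{\tau^2}\le\frac12 .$$
Also $|1-e^{i\omega}|=2\sin(\omega/2)\ge4/\tau$. Therefore
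$$K\ge\min\Big\{\frac12,\frac D\tau\Big\}\frac{\tau^2}{40\sigma^2}\ge\min\Big\{\frac12,\frac x{40}\Big\}.$$

**Upper bound.** Assume $\sigma>0$. By Theorem 1 it suffices to show that $\kappa\le18\tau/\sigma^2$. Sequences are extended by zero to negative indices, $\Delta a_n=a_n-a_{n-1}$, and $\|\cdot\|$ is the $\ell^1$ norm.

Each $f^{*j}$ is log-concave with variance $j\sigma^2$. By the facts in Section 2.3,
$$\|\Delta f^{*j}\|=2\max_nf^{*j}_n\le\frac2{\sigma\sqrt j}.$$
A log-concave law has a non-decreasing hazard rate, so $w_{i+j}\le w_iw_j$. Summing over $i,j\ge0$ gives
$$\tfrac12\mathbb E[T(T+1)]=\sum_k(k+1)w_k\le\tau^2.$$
In particular $\sigma\le\tau$.

Let $J=\lceil16\tau^2/\sigma^2\rceil\le17\tau^2/\sigma^2$, and put $p=f^{*J}$ and $e=p-p*w/\tau$. Shifting $p$ by $k$ places changes it by at most $k\|\Delta p\|$ in norm, and $w/\tau$ is a probability distribution. Hence
$$\|e\|\le\|\Delta p\|\sum_k\frac{kw_k}\tau\le\frac{2\tau}{\sigma\sqrt J}\le\frac12 .$$

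By (2) we have $w*\Delta u=f$. Differencing the identity $u=\sum_{j\le J}f^{*j}+p*u$ therefore gives
$$\Delta u=\sum_{j=1}^J\Delta f^{*j}+\frac{p*f}\tau+e*\Delta u .$$
Sum absolute values over $n\le N$. The last term contributes at most half of the left side. Rearranging and letting $N\to\infty$,
$$\tfrac12\|\Delta u\|\le\frac{4\sqrt J}\sigma+\frac1\tau .$$
Thus $\Delta u$ is summable, and summing $w*\Delta u=f$ gives $\sum_n\Delta u_n=1/\tau$. It follows that
$$\kappa=\tfrac12\|\Delta u\|+\frac1{2\tau}\le\Big(4\sqrt{17}+\frac32\Big)\frac\tau{\sigma^2}\le\frac{18\tau}{\sigma^2}.\qquad∎$$

### Proof of Theorem 3

Since $\epsilon>0$ and the diameter is finite, every pair $(s,a)$ is tried infinitely often, almost surely. Let $Z_k$ be the return stored for its $k$th trial, and let $\mathcal G_k$ be the history up to and including that choice of action.

The variable $Z_k$ is $\mathcal G_{k+m}$-measurable. So the errors $Z_k-\mathbb E[Z_k|\mathcal G_k]$ split, according to $k$ modulo $m$, into $m$ bounded martingale difference sequences. By Azuma's inequality, the probability that the mean of the first $k$ errors exceeds a given threshold in absolute value decays exponentially in $k$. The constants depend only on $m$ and the threshold.

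**Part 1.** Let $\pi_t$ be the policy at time $t$, and suppose the $k$th trial occurs at time $t$. By coupling,
$$\big|\mathbb E[Z_k|\mathcal G_k]-Q^{\pi_t}(s,a)\big|\le m\,\mathbb E\Big[\sum_{j=1}^{m-1}\max_{s'}\|\pi_{t+j}(\cdot|s')-\pi_t(\cdot|s')\|_1\;\Big|\;\mathcal G_k\Big].$$
For uniformly bounded $X_k$, Lévy's upward theorem applied to $\sup_{j\ge n}X_j$ gives $\limsup_k\mathbb E[X_k|\mathcal G_k]\le\mathbb E[\limsup_kX_k|\mathcal G_\infty]$. So the right side tends to zero almost surely on the event $\pi_t\to\pi$. On that event, $\hat Q\to Q^\pi$.

Let $\eta$ be the least number for which $\pi$ is $\eta$-self-greedy. Passing to the limit in the $\epsilon$-greedy rule, and using (3) and Lemma 1,
$$\eta\le\epsilon(1+\operatorname{sp}(U))\le\epsilon\big(2+(1+\eta)D\big).$$
If $\epsilon D\le\frac12$, this gives $\eta\le6\epsilon D$, and Theorem 1 applies. Otherwise the claimed bound exceeds $1$.

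**Part 2.** Take the unperturbed MDP from the lower bound of Theorem 1, chosen so that $g^*-c>\ell$. There *go* beats every other action by some margin $\beta>0$. Replace *go* by enough identical copies that the other actions form a fraction at most $p$ of all actions, where $m^2p<\beta/4$.

Consider an auxiliary agent that behaves like CNC, except that its greedy choice is restricted to copies of *go*. At each step it takes some other action with probability at most $p$. Coupling with $\pi$ gives
$$|\mathbb E[Z_k|\mathcal G_k]-Q^\pi(s,a)|\le m^2p<\beta/4.$$
By the concentration bound there is a $k_0$, independent of the length of the initial phase, with the following property. With probability at least $1-\delta/2$, every estimate ever formed from at least $k_0$ returns has error less than $\beta/2$.

A long enough initial phase supplies $k_0$ returns for every pair with probability at least $1-\delta/2$. When both events occur the restriction never binds, and the auxiliary agent coincides with CNC.

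Finally, the chain of $\pi$ has constant gain, so there is an $h^\pi$ with $c+h^\pi=r_\pi+P_\pi h^\pi$. For the auxiliary agent, $R_t+h^\pi(S_t)-h^\pi(S_{t-1})$ has conditional mean at most $c+p(1+\operatorname{sp}(h^\pi))$. By the martingale strong law, the same number bounds the limit superior of its average reward. It is below $g^*-\ell$ when $p$ is small. ∎

### Proof of Theorem 4

The construction uses potential-based shaping (Ng, Harada and Russell 1999). The induction follows the unravelling of finite memory in Bhaskar, Mailath and Morris (2013).

States are strings $s\in\{0,1\}^m$. Each action $a\in\{0,1\}$ leads to $(a,s_1,\dots,s_{m-1})$. For each state there is also an action that jumps directly to it, so the diameter is $1$. Put $c(0)=\frac23$, $c(1)=\frac13+\xi$, and $c(a)=\frac13$ for jumps. A transition from $s$ to $s'$ under $a$ pays
$$c(a)+\tfrac13(s'_m-s_m)\in[0,1].$$
The second term telescopes. Hence $g^*=\frac23$, and always playing $1$ has loss $\frac13-\xi$. Moreover, if $a$ leads from $s$ to $s'$, then $Q^\pi(s,a)=c(a)-\frac13s_m+W^\pi(s')$, where
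$$W^\pi(s')=\mathbb E\Big[\sum_{i=2}^mc(A_i)+\tfrac13(S_m)_m\;\Big|\;S_1=s'\Big].$$

Suppose $\pi$ depends only on the first $k\ge1$ bits of the state. These bits and the action determine the first $k$ bits of the next state. So the law of $A_2,\dots,A_m$ depends only on the first $k$ bits of $s'$. The last bit of $S_m$ equals $s'_1$ if none of these actions is a jump, and is determined by the actions otherwise. Thus $W^\pi(s')$ depends only on the first $k$ bits of $s'$.

It follows that differences between action values at $s$ depend only on the first $k-1$ bits of $s$, and so does the greedy policy. Starting from $k=m$, we find that $\pi_i$ ignores the state for every $i\ge m$.

For such a policy, $W^\pi(s')$ depends only on $s'_1$, so jumping to $s'$ is strictly worse than playing the bit $s'_1$. Hence $\pi_i$ never jumps for $i\ge m+1$. For a policy that ignores the state and never jumps,
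$$Q^\pi(s,1)-Q^\pi(s,0)=c(1)-c(0)+\tfrac13=\xi>0.$$
Therefore $\pi_i$ always plays $1$ for $i\ge m+2$. ∎

### Proof of Theorem 5

Here $\sum_kw_kz^k=(1-qz^m)/(1-\gamma z)$. By (2),
$$1+\sum_nu_nz^n=\Big(1+\frac{(1-\gamma)z}{1-z}\Big)\frac1{1-qz^m}.$$
For admissible $y$, it follows that
$$\sum_nu_ny_n=\sum_{j\ge1}q^jy_{jm}+(1-\gamma)\sum_{j\ge0}q^j\sum_{n>jm}y_n\le\frac{(1-\theta)q+\theta D(1-\gamma)}{1-q}.$$
This proves the upper bound. For the lower bounds, use $K\ge D/\tau$ with $\tau=(1-q)/(1-\gamma)$, and the sequence whose only nonzero entry is $y_m=\frac12$. ∎

### Proof of Theorem 6

Let bars denote averages over $\pi_1,\dots,\pi_n$. By (3) and (5),
$$\bar\phi(s)+\bar U(s)+\eta\ge r(s,a)+P_a\bar U(s)\quad\text{for all }s,a.$$
Let $s$ minimize $\bar U-h$. The proof of Lemma 1(i) gives $\bar\phi(s)\ge g^*-\eta$.

Let $B_k$ be the expectation of $\sum_{j=1}^k(R_j-g^*)$ from $s$, averaged over the policies. Because $T$ is uniform, $\bar\phi(s)=g^*+B_m/m$, and so $B_m\ge-m\eta$.

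Equation (1) gives $r(s',a)-g^*\le h(s')-P_ah(s')$ for all $s',a$. Summing over steps $k+1,\dots,m$ yields $B_m-B_k\le H$. Thus $B_k\ge-H-m\eta$ for $1\le k<m$, and
$$\bar U(s)-(\tau-1)g^*=\frac1m\sum_{k=1}^{m-1}B_k\ge-H-(m-1)\eta .$$
The choice of $s$ gives $\bar U(s')\ge\bar U(s)-H$ for every $s'$. Since $\tau-1=(m-1)/2$,
$$\bar U(s')\ge(\tau-1)g'\quad\text{for all }s',\qquad\text{where }g'=g^*-\frac{4H}{m-1}-2\eta .$$

When $n=1$, (3) gives $(\tau-1)g^\pi=P^\infty U$, which proves (4). In general, a block that starts at $s'$ has expected reward $\bar U(s')$ and expected length $\tau-1>0$. Its reward minus $g'$ times its length is therefore bounded and has non-negative conditional mean. The martingale strong law, together with the strong law for the block lengths, completes the proof. ∎
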